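# Learning Prefix-Coded Memoryless Sources without Rare Words from One Unsegmented Stream in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless source emits the words of an unknown prefix code, and a learner sees only their concatenation, starting at an unknown point. Suppose that the alphabet size and the word lengths are at most $N$, and that every word has probability at least $1/N$. We give an algorithm that runs in time $2^{(\log (NT/\delta))^{O(1)}}$ and, with probability at least $1-\delta$, finds a prefix code and a source whose windows of $T$ symbols are within total variation distance $\delta$ of the true ones. The code need not be synchronizing, and no distinguishability or conditioning assumption is made. The same holds for suffix codes. For prefix codes, the result extends to $k$-definite sources without rare transitions that are connected and mix within $\tau$ words and satisfy a branching condition. The output is then a probabilistic automaton, and the time is $2^{(k+\tau+\log (NT/\delta))^{O(1)}}$.

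## 1 Introduction

Since Gold [9] showed that the regular languages cannot be identified in the limit from positive data, much of grammatical inference has been a search for subclasses that can be learned efficiently. Examples are the reversible languages of Angluin [2] and the strictly regular languages of Yokomori [19]. Kobayashi and Yokomori [12] studied the images of learnable classes under unknown morphisms. Wakatsuki, Tomita and Yamada [17] gave a general algorithm that learns an unknown code together with the language behind it. Their polynomial time instances use strict prefix or strict suffix codes, whose words have pairwise different first or last symbols. Over a binary alphabet, such a code has at most two words. Moreover, every example must begin and end at a word boundary.

It is natural to ask what can be learned when the prefix code is arbitrary and no boundary is given. Every binary string occurs inside a message of every complete binary prefix code, so the learner must now use frequencies. This is the problem of breaking a Huffman code from the encoded text alone. Gillman, Mohtashemi and Rivest [8] analyzed its ambiguity, in most detail for three code words. Fraenkel and Klein [7] proved that related worst-case problems are NP-complete. The same problem underlies unsupervised word segmentation [6] and the segmentation of historical ciphers [1], where heuristic methods are used.

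The encoded text is generated by a probabilistic deterministic finite automaton (PDFA), but the general results on such automata do not give an efficient algorithm. Learning arbitrary PDFAs is as hard as learning noisy parities [11]. Efficient algorithms require a short memory [14], restarts and distinguishable states [5], a well-conditioned model [10], or conditional queries [13]. Prediction from a short window works for every hidden Markov model, but its cost is exponential in the inverse of the error per symbol [15]. In our setting, several incompatible segmentations can persist forever, and the statistical differences between them can be arbitrarily small. To our knowledge, no subexponential time bound was known.

In this paper, we give a quasi-polynomial time algorithm for memoryless sources over arbitrary prefix or suffix codes, assuming that all word probabilities are at least inverse polynomial (Theorem 2). It is a special case of a theorem for rapidly mixing $k$-definite sources with a branching condition (Theorem 1). These sources are stochastic counterparts of the $k$-definite languages of [17].

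The key fact is that a word boundary can be simulated even when none can be located. The distribution of the text after a boundary is close to a signed combination of logarithmically many observable distributions, with quasi-polynomial coefficients (Proposition 1). We prove this in three steps.

1. Some reasonably probable string leaves only logarithmically many segmentations alive (Lemma 2).
2. Two states that nearly agree on all reasonably probable strings also nearly agree on long texts (Lemmas 3 and 4).
3. Linear combinations separate the surviving segmentations until those that remain are nearly equivalent (Lemma 5 and Proposition 1).

Several tools are borrowed. Lemma 2 adapts the construction of words of logarithmic rank by Berlinkov, Ferens, Ryzhikov and Szykuła [4]. Lemma 5 chooses vectors of maximum volume, as is done for barycentric spanners [3, 13]. The information bound in Proposition 1 is of the kind used in [15], and is related to asymptotic synchronization [16]. The algorithm ends with state merging as in [5] and hypothesis selection as in [18].

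## 2 Definitions

### 2.1 Basic Definitions and Notation

Let $\Sigma$ be an alphabet and $\varepsilon$ the empty string. A finite set $X\subseteq\Sigma^+$ is a *prefix code* if none of its words is a proper prefix of another. A *suffix code* is the reversal of a prefix code. We write $\mathrm{tv}$ for total variation distance. For $f:\Sigma^*\to\mathbb R$, let $\|f\|_\infty=\sup_w|f(w)|$. Logarithms written $\log$ have base 2.

A *PDFA* has a finite set $Q$ of states. In state $s$, it emits a symbol $a$ with probability $P_s(a)$ and moves to the state $s\cdot a$, which is defined iff $P_s(a)>0$. It never stops. We denote by $P_s(w)$ the probability that the text generated from $s$ begins with $w$, and by $P_s^T$ the resulting distribution on $\Sigma^T$. The set of all defined states $s\cdot w$ is $Q\cdot w$.

The matrix $M_w$ has entry $P_s(w)$ at $(s,s\cdot w)$ and zeros elsewhere. Thus $M_{uw}=M_uM_w$. Distributions on states are row vectors.

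### 2.2 Learning from a Single Stream

A *source* over a code $X$ is a PDFA with alphabet $X$. We call its states *contexts*, and write $p(x\mid c)$ for the probability of the word $x$ in context $c$. A source is *$k$-definite* if the context reached after any $k$ words depends only on those words. A *memoryless* source has one context and is $0$-definite.

A *stream* is the concatenation of the emitted words. It may start in any context, and inside a word. For a strongly connected source, let $F(w)$ be the long-run frequency of $w$ in the stream. Its restriction $F^T$ to $\Sigma^T$ is the distribution of a window of $T$ symbols.

**Definition 1.** An algorithm *$(T,\delta)$-learns* a source if it reads one stream and, with probability at least $1-\delta$, outputs a PDFA with an initial distribution whose first $T$ symbols have a distribution within $\mathrm{tv}$-distance $\delta$ of $F^T$. □

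One cannot ask for the code itself in general. Every complete binary prefix code with $p(x)=2^{-|x|}$ produces independent uniform bits.

## 3 Sources Extended by Using Codes

Let $N\ge2$, $k\ge0$ and $\tau\ge1$ be integers. In Sections 3 and 4, we assume the following conditions.

**Condition 1.** We have $|\Sigma|\le N$, and $X$ is a prefix code with $2\le|X|\le N$ whose words have length at most $N$. □

Let $u_0$ be the longest common prefix of all words of $X$. It may be empty.

**Condition 2.** The source satisfies the following.

1. It is $k$-definite.
2. Every nonzero $p(x\mid c)$ is at least $1/N$.
3. Every context can be reached from every other in at most $\tau$ words. For any two initial contexts, the distributions of the context after $\tau$ words are at $\mathrm{tv}$-distance at most $1/2$.
4. Every context allows two words whose longest common prefix is $u_0$. □

Item 4 is the branching condition. It holds whenever all $p(x\mid c)$ are positive.

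Given $T\ge1$ and $0<\delta<1$, put
$$K=k+\tau+\lceil\log (NT/\delta)\rceil .$$
A number is *moderate* if it is at most $2^{K^{O(1)}}$. A *tolerance* is a number in $(0,1)$ whose reciprocal is moderate. A moderate number raised to a power $K^{O(1)}$ is moderate. When a statement produces moderate numbers from given ones, the new constants in the exponents depend only on the given constants, and not on the source.

**Definition 2.** The *symbol automaton* has as states the pairs $(c,u)$, where $u$ is a proper prefix of a word allowed in context $c$. Let $\bar p(u\mid c)$ be the total probability of the words beginning with $u$. From $(c,u)$, the symbol $a$ is emitted with probability $\bar p(ua\mid c)/\bar p(u\mid c)$. The next state is $(c,ua)$ if $ua\notin X$. Otherwise it is $(c',\varepsilon)$, where $c'$ is the context after the word $ua$. □

This PDFA generates the stream. From now on, $Q$, $P_s$ and $M_w$ refer to it. There are at most $N^k$ contexts, so $|Q|\le N^{k+2}$. If $\pi$ is its stationary distribution, then $F(w)=\pi M_w\mathbf 1$. Put $\theta=N^{-k-\tau-2}$.

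**Lemma 1.**

1. Every nonzero $P_s(a)$ is at least $1/N$, and $\pi(s)\ge\theta$ for all $s$. For all $s,s'$, some string $u$ satisfies $s\cdot u=s'$ and $P_s(u)\ge\theta$.
2. Both $P_s(w)$ and $F(w)$ are at most $(1-1/N)^{|w|/N-2}$. Hence, for any tolerance $\xi$, the number of strings with $F(w)\ge\xi$ is moderate.
3. For any tolerance $\xi$, there is a moderate $L$ with the following property. From any start, the state after a uniformly random number of steps in $\{0,\dots,L-1\}$ has a distribution within $\xi$ of $\pi$.

Proof: (1) The first claim follows from Definition 2. Let $\pi_0$ be the stationary distribution of the contexts. Some context has mass at least $N^{-k}$, so all have mass at least $N^{-k-\tau}$. We have $\pi(c,u)=\pi_0(c)\bar p(u\mid c)/\lambda$, where $\lambda\le N$ is the mean word length. This gives $\pi(s)\ge\theta$. To go from $s$ to $s'$, finish the current word, emit at most $\tau$ words, and begin another. Each of these parts has probability at least $1/N$.

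(2) A run on $w$ contains at least $|w|/N-2$ complete words. Each has conditional probability at most $1-1/N$, since every context allows two words. Also, at most $1/\xi$ strings of each length satisfy $F(w)\ge\xi$.

(3) Let two runs finish their current words. They can then be coupled so that their contexts agree after $j\tau$ words, except with probability $2^{-j}$. Afterwards let them emit the same words. Their state sequences coincide once at most $N(1+j\tau)$ initial terms are deleted from each. The two distributions at a uniformly random time therefore differ by at most $2^{-j}+N(1+j\tau)/L$. Start the second run from $\pi$, and choose $j$ and $L$ accordingly. □

The next lemma reduces the number of possible segmentations. Put $\rho=\lceil(2k+3)\log N\rceil+2$.

**Lemma 2.** For every state $s_1$, there is a string $z$ such that $|Q\cdot z|\le\rho$ and $P_{s_1}(z)\ge\theta N^{-\rho-1}$.

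Proof: Call the states $(c,u_0)$ *pivots*. Consider all pairs $(s,y)$ such that the run from $s$ on $y$ ends at its $(k+1)$-st visit to a pivot, counting a visit at time 0. There are at most $|Q|N^{k+1}\le N^{2k+3}$ such pairs. A pair is *open* for $z$ if $z$ is a proper prefix of $y$.

Start with $z=\varepsilon$. Call the time $|z|$ *critical* if $Q\cdot z$ contains a pivot. While an open pair exists, extend $z$ as follows.

- At a critical time, two different symbols can be read from that pivot, by Condition 2(4). Append one that leaves at most half of the open pairs open.
- At any other time, append the next symbol of $y$ for some open pair $(s,y)$.

The set $Q\cdot z$ stays nonempty. The process ends because the strings $y$ have bounded length. Including the final time, at most $\rho$ times are critical.

Consider a run that reads the final string $z$. It visits pivots at least $k+1$ times, since no pair is open, and all these visits occur at critical times. Since $X$ is a prefix code, the time of the first visit determines the code word containing that visit, all later code words, and the unfinished prefix at the end. At least $k$ of these words are complete, so they also determine the last context. Thus $|Q\cdot z|\le\rho$.

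The pivot visits divide such a run into at most $\rho+1$ parts, each of probability at least $1/N$. Finally, prefix $z$ by a string from Lemma 1(1) that leads from $s_1$ to the start of this run. This does not enlarge $Q\cdot z$. □

The source mixes in a few words, but an observer of the stream cannot count words. Counting symbols is not enough, because word lengths may vary widely. We therefore construct a way of cutting the text that does not depend on its segmentation.

**Definition 3.** A *block rule* first makes a finite random choice, independent of the text. It then reads a nonempty string, deciding when to stop from that choice and the symbols read. A *block* $y$ consists of the choice and the string $w_y$ read. From state $s$, it has probability $P_s(y)=\nu(y)P_s(w_y)$, where $\nu(y)$ is the probability of the choice. We put $s\cdot y=s\cdot w_y$, and use the same notation for sequences of blocks. □

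The rule below depends on the source. It is used only in the analysis.

**Lemma 3.** There is a block rule with a moderate number of blocks such that, for any two initial states, the distributions of the state after one block are at $\mathrm{tv}$-distance at most $1/100$.

Proof: Let $\varphi(w)=-\log F(w)$, which does not decrease when $w$ is extended. Put $D=\lceil(k+2\tau+3)\log N\rceil+1$. Let $m\ge2$ be the least integer with $2^{m-1}>2mDN^2$, so that $m=O(\log (ND))$.

Choose $n$ and $i$ independently and uniformly from $\{0,\dots,m-1\}$, and then $j$ uniformly from $\{0,\dots,2^i-1\}$. In a first phase, read until $\varphi\ge(2n+1)D$. Then read $j$ more symbols, but stop early if $\varphi\ge(2m+1)D$. By Lemma 1(2), this rule has a moderate number of blocks.

Couple the runs from two states as in Lemma 1(3). With probability at least $1/2$, their texts are $\alpha\omega$ and $\alpha'\omega$, where $\alpha$ and $\alpha'$ each finish the current word, add $\tau$ words, and lead to the same state $r$. Given this, $\omega$ is generated from $r$.

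Let $\omega_t$ be the prefix of $\omega$ of length $t$, and put $\psi(t)=-\log P_r(\omega_t)$. By Lemma 1(1) and stationarity,
$$\theta N^{-\tau-1}P_r(\omega_t)\le F(\alpha\omega_t)\le F(\omega_t),$$
and likewise for $\alpha'$. The ratio $F(\omega_t)/P_r(\omega_t)$ is a nonnegative supermartingale starting at 1. By the maximal inequality, it stays below 2 with probability at least $1/2$. Thus, with total probability at least $1/4$,
$$|\varphi(\alpha\omega_t)-\psi(t)|<D\quad\text{and}\quad|\varphi(\alpha'\omega_t)-\psi(t)|<D\qquad\text{for all }t\ge0. \tag{1}$$

Fix texts satisfying (1), and measure time from the start of $\omega$. Let $t_n$ be the first time at which $\psi\ge nD$. One symbol adds less than $D$ to $\psi$, so these times strictly increase. Each complete word adds at least $1/N$, so $t_n\le nDN^2$.

Put $E_n=t_{2m}-t_{2n}$. Then $E_0<2^{m-1}$ and $E_{m-1}\ge1$. Hence some $n\le m-2$ satisfies $E_{n+1}\ge E_n/2$. Take this $n$, and take $i\le m-1$ with $E_n\le2^i<2E_n$.

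By (1), with this choice of $n$ the first phase ends in $[t_{2n},t_{2n+2}]$ in both runs. Neither run is stopped early before time $t_{2m}$. Consequently each run stops at each time in $[t_{2n+2},t_{2m})$ with probability at least $m^{-2}2^{-i}$. The two runs have the same state at these times, and
$$E_{n+1}m^{-2}2^{-i}\ge 1/(4m^2).$$
The two state distributions are therefore at distance at most $1-1/(16m^2)$. Treat $80m^2$ successive applications as one block. The distance becomes at most $e^{-5}<1/100$, and the number of blocks remains moderate. □

Fix this rule. Let $Y$ be its set of blocks, and let $\mu$ be the stationary distribution of the states under one-block steps. From any state, the distribution after $n$ blocks is within $100^{-n}$ of $\mu$.

Let $d_j(s,s')$ be the $\mathrm{tv}$-distance between the distributions of the first $j$ blocks from $s$ and from $s'$. This is a pseudometric, nondecreasing in $j$. The next lemma takes the place of the usual distinguishability assumption.

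**Lemma 4.** For any moderate $T'$ and tolerance $\zeta$, there are $\ell=K^{O(1)}$ and a tolerance $\eta$ such that, for all states $s,s'$,
$$d_\ell(s,s')\le\eta\quad\Longrightarrow\quad\mathrm{tv}(P_s^{T'},P_{s'}^{T'})\le\zeta .$$

Proof: Put $h=\lceil\log(2T'/\zeta)\rceil$ and $\beta=\zeta/(18hT')$. For $i\ge1$, define
$$U_i(s)=\{s':d_{ih}(s,s')\le\beta^i\},\qquad
\Phi_i=\sum_{s:\,\mu(s)>0}\mu(s)\ln\frac1{\mu(U_i(s))}.$$
The sets $U_i(s)$ decrease with $i$ and contain $s$. Thus $\Phi_i$ is nondecreasing and lies in $[0,\ln|Q|]$. With $i_0=\lceil10(k+2)\ln N\rceil$, some $i\le i_0$ satisfies $\Phi_{i+1}-\Phi_i\le1/10$. Fix it.

Call $s$ *good* if $\mu(s)>0$ and $\mu(U_{i+1}(s))>\mu(U_i(s))/2$. The other states have total $\mu$-mass at most $1/(10\ln2)<0.15$. From any state, one block therefore leads to a good state with probability at least $0.84$.

Call a pair of states *close* if $d_{ih}\le\beta^i/2$, and *tight* if $d_{(i+1)h}\le2\beta^{i+1}$. Tight pairs are close. We claim that a close pair of good states $s,s'$ is tight.

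By symmetry, assume $\mu(U_i(s))\le\mu(U_i(s'))$. By the triangle inequality, both $U_{i+1}(s)$ and $U_{i+1}(s')$ are contained in $U_i(s)$. Each has more than half of its mass. They therefore intersect, which proves the claim.

Now let $(s,s')$ be any tight pair. For $j\le h$, summing over the $y\in Y^j$ that are possible from both states, we have
$$\sum_yP_s(y)\,d_{ih}(s\cdot y,s'\cdot y)\le d_{j+ih}(s,s')+d_j(s,s')\le4\beta^{i+1}. \tag{2}$$
The first inequality follows by summing, over $y$ and $y'\in Y^{ih}$, the inequality
$$P_s(y)\,|P_{s\cdot y}(y')-P_{s'\cdot y}(y')|\le|P_s(yy')-P_{s'}(yy')|+|P_s(y)-P_{s'}(y)|\,P_{s'\cdot y}(y').$$

Generate blocks from both states one at a time, using a maximal coupling at each step. Stop with failure if the blocks differ or the new pair is not close. Otherwise, stop with success if both new states are good. We have the following bounds.

- Each step starts from a close pair, so its blocks differ with probability at most $\beta$.
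- By (2) and Markov's inequality, the probability of reaching a pair that is not close through identical blocks at step $j\le h$ is at most $8\beta$.
- At each step, both new states are good with conditional probability at least $1/2$. The probability of not stopping within $h$ steps is at most $2^{-h}$.

Except with probability $9h\beta+2^{-h}$, we thus reach another tight pair through a nonempty sequence of identical blocks. If $\Delta_t$ is the maximum of $d_t$ over tight pairs, it follows that
$$\Delta_t\le\Delta_{t-1}+9h\beta+2^{-h}.$$
Hence $\Delta_{T'}\le\zeta$. Since $T'$ blocks contain at least $T'$ symbols, every tight pair satisfies the conclusion. Take $\ell=(i_0+1)h$ and $\eta=\beta^{i_0+1}$. □

Since $d_\ell(s,s')\le|Y|^\ell\|P_s-P_{s'}\|_\infty$, we obtain a version that does not mention blocks.

**Corollary 1.** For any moderate $T'$ and tolerance $\zeta$, there is a tolerance $\eta'$ such that $\|P_s-P_{s'}\|_\infty\le\eta'$ implies $\mathrm{tv}(P_s^{T'},P_{s'}^{T'})\le\zeta$. □

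We next find an almost invariant subspace of observable vectors. Here $\mathrm{dist}$ denotes distance in the norm $\|\cdot\|_1$.

**Lemma 5.** Suppose $|Q\cdot z|\le\rho$, $F(z)>0$ and $0<\gamma<1$. There are strings $u_1,\dots,u_j$ ending in $z$, with $j\le\rho$, such that the span $V$ of the vectors $\pi M_{u_i}$ satisfies the following.

1. Every $v\in V$ equals $\sum_ib_i\pi M_{u_i}$ with $|b_i|\le\rho\gamma^{-\rho}\|v\|_1/F(z)$.
2. We have $\mathrm{dist}(\pi M_z,V)\le\rho^2\gamma$. Moreover, $\mathrm{dist}(vM_{wz},V)\le\rho^2\gamma\|v\|_1$ for all $v\in V$ and all strings $w$.

Proof: The vectors $\pi M_{uz}$, for $u\in\Sigma^*$, are supported on $Q\cdot z$ and have Euclidean norm at most 1. Let $\mathrm{vol}_j$ be the largest volume of a parallelepiped spanned by $j$ of them, with $\mathrm{vol}_0=1$. The maximum exists because these vectors tend to zero as $|u|$ grows.

Put $\sigma_j=\mathrm{vol}_j/\mathrm{vol}_{j-1}$ while the denominator is positive. Take the least $j\ge1$ with $\sigma_{j+1}\le\gamma\sigma_j$. Then $j\le\rho$ and
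$$1\ge\sigma_j\ge\gamma^{j-1}\sigma_1\ge\gamma^\rho F(z)/\rho .$$
Choose vectors $\pi M_{u_1},\dots,\pi M_{u_j}$ attaining $\mathrm{vol}_j$.

If $v=\sum_ib_i\pi M_{u_i}$, replacing the $i$-th vector by $v$ gives volume $|b_i|\mathrm{vol}_j\le\|v\|_2\mathrm{vol}_{j-1}$. Thus $|b_i|\le\|v\|_1/\sigma_j$, which proves the first assertion.

Every $\pi M_{uz}$ has Euclidean distance at most $\sigma_{j+1}$ from $V$. Hence $\mathrm{dist}(\pi M_{uz},V)\le\sqrt\rho\,\gamma\sigma_j$. Apply this to $\pi M_z$, and to each term of $vM_{wz}=\sum_ib_i\pi M_{u_iwz}$. This proves the second assertion. □

We can now prove the key proposition. It expresses the distribution from any hidden state through frequencies in the stream.

**Proposition 1.** For every state $r$ and tolerance $\zeta$, there are at most $\rho$ strings $u_i$ and real numbers $b_i$ of moderate absolute value such that
$$\Bigl|\sum_ib_iF(u_iw)-P_r(w)\Bigr|\le\zeta\qquad\text{for all }w\in\Sigma^*.$$

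Proof: It suffices to obtain error $5\zeta$ for *some* state $s$. Indeed, take $u$ with $s\cdot u=r$ and $P_s(u)\ge\theta$. Replacing $u_i$ by $u_iu$ and $b_i$ by $b_i/P_s(u)$ gives error at most $5\zeta/\theta$ for $r$. We may then rescale $\zeta$.

**[Parameters]** Choose a moderate $T'$ such that $P_s(w)\le\zeta$ for all $s$ and all $|w|>T'$. Take $\ell,\eta$ from Lemma 4. Considering separately the cases $d_\ell\le\eta$ and $d_\ell>\eta$, we get
$$\|P_s-P_{s'}\|_\infty\le\zeta+d_\ell(s,s')/\eta\qquad\text{for all }s,s'. \tag{3}$$

Apply Lemma 2 to a state of $\mu$-mass at least $1/|Q|$. For the resulting $z$, put $B=Q\cdot z$ and $\kappa=\sum_s\mu(s)P_s(z)$. Both $1/\kappa$ and $1/F(z)$ are moderate. Put
$$t_0=\lceil8\ln\rho/(\zeta\eta)^2\rceil,\qquad\xi=\zeta\eta/(20t_0),$$
and choose $n=K^{O(1)}$ with $100^{-n}\le\kappa\xi$. From every state, the probability that $z$ follows the first $n$ blocks lies between $(1-\xi)\kappa$ and $(1+\xi)\kappa$.

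**[An auxiliary automaton]** Define a PDFA on $B$. In state $s$, it emits $g\in Y^{\ell+n}$ with probability
$$\Gamma_s(g)=\frac{\nu(g)P_s(w_gz)}{(1+\xi)\kappa}$$
and moves to $s\cdot w_gz$. For fixed first blocks $y\in Y^\ell$, the sum of these probabilities over the last $n$ blocks lies between $(1-2\xi)P_s(y)$ and $P_s(y)$. Assign the remaining probability, at most $2\xi$, to a new symbol $\bot$ that leaves the state unchanged. It follows that
$$d_\ell(s,s')\le\mathrm{tv}(\Gamma_s,\Gamma_{s'})+4\xi . \tag{4}$$

Start this automaton in a state $s_0$ drawn from $v_0=\pi M_z/F(z)$. Let $s_t$ be its state after the outputs $g_1,\dots,g_t$. Since $s_t$ is a function of $s_0$ and these outputs, the chain rule for mutual information gives
$$\sum_{t<t_0}I(s_t;g_{t+1}\mid g_1,\dots,g_t)\le I(s_0;g_1,\dots,g_{t_0})\le\ln\rho .$$

Fix a $t<t_0$ whose term is at most $(\ln\rho)/t_0$. Let $\bar v$ be the conditional distribution of $s_t$ given $g_1,\dots,g_t$. The chosen term is the mean relative entropy of $\Gamma_{s_t}$ with respect to $\sum_s\bar v(s)\Gamma_s$. Pinsker's inequality, Jensen's inequality and the triangle inequality yield
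$$\mathbb E\sum_{s,s'}\bar v(s)\bar v(s')\,\mathrm{tv}(\Gamma_s,\Gamma_{s'})\le\sqrt{2\ln\rho/t_0}\le\zeta\eta/2 .$$
By (3) and (4),
$$\mathbb E\sum_{s,s'}\bar v(s)\bar v(s')\|P_s-P_{s'}\|_\infty\le2\zeta . \tag{5}$$

**[Replacing conditioning by a linear combination]** The sequence $g_1,\dots,g_t$ may be far too improbable to be observed. Nevertheless, $\bar v$ is usually close to the subspace $V$ of Lemma 5, with $\gamma$ chosen below.

For $g\ne\bot$, let $A_g$ be the matrix of $g$ in the auxiliary automaton. It is the restriction of $M_{w_gz}$ to $B$, multiplied by a scalar at most $1/\kappa$. Also $\sum_g\|vA_g\|_1\le\|v\|_1$ for every $v\in\mathbb R^B$.

Write $v=v'+v''$, where $v'\in V$ is nearest to $v$. Then $\|v'\|_1\le2\|v\|_1$. Applying Lemma 5(2) to $v'$ and the preceding inequality to $v''$, we obtain
$$\sum_{g\ne\bot}\mathrm{dist}(vA_g,V)\le\mathrm{dist}(v,V)+\frac{2\rho^2\gamma|Y|^{\ell+n}}{\kappa}\|v\|_1 .$$
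By induction,
$$\sum_{g_1,\dots,g_t\ne\bot}\mathrm{dist}(v_0A_{g_1}\cdots A_{g_t},V)\le\rho^2\gamma\Bigl(\frac1{F(z)}+\frac{2t_0|Y|^{\ell+n}}\kappa\Bigr). \tag{6}$$

The quantity in parentheses is moderate and does not depend on $\gamma$. Choose a tolerance $\gamma$ that makes the right side at most $\zeta/4$. The vector $v_0A_{g_1}\cdots A_{g_t}$ is $\bar v$ multiplied by the probability of $g_1,\dots,g_t$. Hence the left side of (6) is the expectation of $\mathrm{dist}(\bar v,V)$ over the event that no $\bot$ occurs.

The probability that $\bot$ occurs is at most $2t_0\xi\le1/10$. The probability that it does not occur and $\mathrm{dist}(\bar v,V)>\zeta$ is at most $1/4$. The probability that the sum in (5) exceeds $4\zeta$ is at most $1/2$. Some outcome avoids all three events.

For this outcome, there are a state $s$ and a vector $v\in V$ such that
$$\sum_{s'}\bar v(s')\|P_s-P_{s'}\|_\infty\le4\zeta,\qquad\|v-\bar v\|_1\le\zeta .$$
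Thus $|vM_w\mathbf1-P_s(w)|\le5\zeta$ for all $w$. By Lemma 5(1), we have $vM_w\mathbf 1=\sum_ib_iF(u_iw)$ with $|b_i|\le2\rho\gamma^{-\rho}/F(z)$. This bound is moderate. □

## 4 Learning Algorithm

The algorithm tries all combinations of the form in Proposition 1, builds an automaton from each, and tests the automata against the stream. Its parameters are chosen in the following order.

- Take $L$ from Lemma 1(3) for the tolerance $\delta/32$. Put $T'=L+T$ and $\zeta_1=\delta/(64T')$.
- Take $\eta'$ from Corollary 1 for $T'$ and $\zeta_1$. Put $\zeta_2=\min\{\eta'/4,\zeta_1/N\}$ and $\zeta_3=\theta\zeta_2/(16N)$.
- Let $W\ge1$ be a moderate bound on the coefficients in Proposition 1 for the tolerance $\zeta_3/2$. Let $G$ be the set of multiples of $\zeta_3/(4\rho)$ in $[-W,W]$.

The numbers $L$, $1/\eta'$ and $W$ can each be fixed as $2^{K^c}$ for a suitable absolute constant $c$. Thus the parameters require no knowledge of the target beyond $N,k,\tau$.

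To *draw a window*, the algorithm skips a uniformly random number of symbols and reads the next string of the required length. We draw only moderately many windows. By Lemma 1(3), a moderate range for the skips puts their joint distribution within $\delta/3$ of that of independent stationary windows.

For a finitely supported function $f$ with $f(u)>0$, write $f_u(w)=f(uw)/f(u)$.

**Function** CONSTRUCT$(f)$

1. Take $R=\{u:f(u)\ge\theta/2\}$ as the set of states.
2. In state $u$, allow the symbols $a$ with $f(ua)\ge\theta/(8N)$, with probabilities proportional to $f(ua)$.
3. On an allowed symbol $a$, move to a state $u'\in R$ minimizing $\|f_{ua}-f_{u'}\|_\infty$.
4. Take as initial distribution the state reached from $\varepsilon$ after a uniformly random number of steps in $\{0,\dots,L-1\}$.

The function fails if $\varepsilon\notin R$ or some state allows no symbol. For a conjecture $H$, we also write $H$ for its distribution on $\Sigma^T$.

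**Learning Algorithm** $\mathcal A$

Input: $N,k,\tau,T,\delta$ and one stream

Output: a PDFA with an initial distribution

Procedure

```
begin
  draw windows, and let F̂(w) be the fraction that begin with w;
  List := ∅;
  for all j ≤ ρ, all u_1,…,u_j with F̂(u_i) > 0,
          and all b_1,…,b_j in G do
    define f(w) := b_1 F̂(u_1 w) + … + b_j F̂(u_j w);
    add CONSTRUCT(f) to List unless it fails
  od
  for all H, H' in List do
    S(H,H') := { w in Σ^T : H(w) > H'(w) }
  od
  by fresh sampling, estimate the probability of each S(H,H')
    under F^T and under each member of List, to within δ/16;
  accept a conjecture if all its estimates are within δ/4
    of those for F^T;
  output a smallest accepted conjecture
end
```

The sets $S(H,H')$ are represented by their membership tests.

### 4.1 Correctness of the Learning Algorithm

**Lemma 6.** If $\|f-P_r\|_\infty\le\zeta_3$ for a state $r$, then CONSTRUCT$(f)$ returns a conjecture $H^*$ with $\mathrm{tv}(H^*,F^T)\le\delta/16$.

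Proof: Every $u\in R$ satisfies $P_r(u)\ge\theta/4$. By Lemma 1(1), $P_r(ua)$ is either 0 or at least $\theta/(4N)$. Hence the symbols allowed at $u$ are exactly those possible at $r\cdot u$. Also $\varepsilon\in R$, so the function does not fail.

For every string $u$ with $f(u)\ge\theta/(8N)$, the state $r\cdot u$ is defined and
$$\|f_u-P_{r\cdot u}\|_\infty\le2\zeta_3/f(u)\le\zeta_2 . \tag{7}$$
In particular, the next-symbol distribution at $u\in R$ has $\mathrm{tv}$-error at most $N\zeta_2$ after normalization.

By Lemma 1(1), every true state is $r\cdot u''$ for some $u''\in R$. The minimum in step 3 is therefore at most $2\zeta_2$. The selected state $u'$ satisfies
$$\|P_{r\cdot ua}-P_{r\cdot u'}\|_\infty\le4\zeta_2\le\eta'.$$
By Corollary 1, these two true states differ by at most $\zeta_1$ on $T'$ symbols.

Let $e_t$ be the maximum, over $u\in R$, of the $\mathrm{tv}$-distance on $t$ symbols between the conjecture started at $u$ and the target started at $r\cdot u$. We have shown that $e_t\le e_{t-1}+N\zeta_2+\zeta_1$ for $t\le T'$. Hence $e_{T'}\le\delta/32$. Passing to a window at a uniformly random offset does not increase this distance. For the target, that window is within $\delta/32$ of $F^T$, by the choice of $L$. □

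**Lemma 7.** With moderately many windows of moderate length, the algorithm outputs, with probability at least $1-\delta$, a conjecture within $5\delta/8$ of $F^T$.

Proof: At a cost of $\delta/3$ in probability, assume that the windows are independent and stationary. Put $\xi=\zeta_3/(4\rho W)$. By Lemma 1(2), choose the length of the first windows so that all longer strings have frequency at most $\xi$. The logarithm of the number of remaining strings is moderate. Hoeffding's inequality and a union bound show that moderately many windows give $\|\hat F-F\|_\infty\le\xi$, except with probability $\delta/3$.

Fix any state $r$, and take the combination in Proposition 1 with error $\zeta_3/2$. Replacing $F$ by $\hat F$ adds at most $\zeta_3/4$. Rounding the coefficients to $G$ adds at most $\zeta_3/4$. Terms with $\hat F(u_i)=0$ vanish and can be omitted. Thus some enumerated $f$ satisfies the assumption of Lemma 6, and its conjecture $H^*$ is in the list.

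Except with probability $\delta/3$, moderately many further samples make all the final estimates accurate to $\delta/16$. Then $H^*$ is accepted. If $H$ is any accepted conjecture and $S=S(H,H^*)$, then
$$\mathrm{tv}(H,H^*)=H(S)-H^*(S)\le|H(S)-F^T(S)|+\delta/16\le3\delta/8+\delta/16 .$$
The triangle inequality completes the proof. □

### 4.2 Time Analysis of the Learning Algorithm

**[The Number of Symbols Read]** The number of windows, their lengths and the ranges of the skips are moderate. So is the total number of symbols read.

**[Time for Constructing Conjectures]** The support of $\hat F$ and the grid $G$ have moderate size. Since $\rho=O(K^2)$, moderately many functions $f$ are enumerated. Each has a support of moderate size, so all the norms in CONSTRUCT can be computed directly.

**[Time for Selecting a Conjecture]** A conjecture can be simulated, and evaluated on a string by rational matrix products, in moderate time. There are moderately many sets $S(H,H')$ to test.

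Together with Lemma 7, these bounds give the main theorem.

**Theorem 1.** Given $N,k,\tau,T,\delta$, the algorithm $\mathcal A$ $(T,\delta)$-learns every source satisfying Conditions 1 and 2 from a single stream. Its running time, including the number of symbols read, is
$$2^{(k+\tau+\log(NT/\delta))^{O(1)}},$$
where the constant in the exponent is absolute. □

## 5 Examples of Applications

First consider a Markov source of order $k\ge1$ over a code satisfying Condition 1. Suppose that all transition probabilities are at least $1/N$, and that $\sum_x\min_cp(x\mid c)\ge\alpha>0$. Two runs can be coupled to emit the same next $k$ words with probability at least $\alpha^k$. Hence Condition 2 holds with $\tau=k\lceil\alpha^{-k}\rceil$. For fixed $k$ and $\alpha$, Theorem 1 gives quasi-polynomial time.

For a memoryless source, we can output a code instead of an automaton.

**Theorem 2.** Let $X$ be a prefix code with at least two words, all of length at most $N$, over an alphabet of size at most $N$. Suppose that its words are emitted independently, each with probability at least $1/N$. Given $N,T,\delta$ and one stream, an algorithm running in time
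$$2^{(\log(NT/\delta))^{O(1)}}$$
outputs, with probability at least $1-\delta$, a prefix code $Z$ with $|Z|\le|X|$ and a memoryless source over $Z$ whose window distribution on $\Sigma^T$ is within $\delta$ of $F^T$. The same statement holds with "suffix" in place of "prefix".

Proof: Conditions 1 and 2 hold with $k=0$ and $\tau=1$. We change CONSTRUCT as follows. Call a nonempty string $u$ *renewing* if
$$f(u)\ge1/(2N)\quad\text{and}\quad\|f_u-f\|_\infty\le2\zeta_2 .$$
Let $Z$ consist of the renewing strings with no renewing proper prefix. It is a prefix code. Give its words probabilities proportional to $f$. Fail if $Z$ is empty, has more than $N$ words, or has a word longer than $N$. Otherwise use its symbol automaton, with the random offset of step 4. Measure the size of a conjecture by $|Z|$.

Let $r$ be the state at a word boundary, and suppose $\|f-P_r\|_\infty\le\zeta_3$. By (7), every word of $X$ is renewing. Every renewing string has positive probability from $r$, so it is a prefix or an extension of a word of $X$. Therefore $Z$ consists of prefixes of words of $X$, and every word of $X$ has exactly one prefix in $Z$. It follows that $|Z|\le|X|$ and $\sum_{u\in Z}P_r(u)=1$.

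For $u\in Z$, we have $\|P_{r\cdot u}-P_r\|_\infty\le4\zeta_2$. By Corollary 1, returning to $r$ after $u$ changes the distribution of the next $T'$ symbols by at most $\zeta_1$. The estimated distribution on $Z$ has $\mathrm{tv}$-error at most $N\zeta_2$. The induction in Lemma 6 therefore applies again, and so does Lemma 7.

The smallest accepted code has at most $|X|$ words. The proof of Lemma 1(3) uses no lower bound on word probabilities, so it applies to this code too. Replacing its random-offset distribution by its stationary window distribution adds at most $\delta/32$ to the error. The total is less than $\delta$.

Finally, let $X$ be a suffix code. The coupling used to draw nearly independent windows does not need the prefix property. Reversing a concatenation of independent words gives a concatenation of independent reversed words. Thus the reversed windows have the window distribution of a memoryless source over a prefix code. The algorithm uses the stream only through windows, so we can run it on the reversed windows and reverse its output. □

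Theorem 2 covers the binary Huffman code of every memoryless source with at least two symbols whose probabilities are at least $1/N$.

Its proof also gives a sufficient condition for recovering the original prefix code. Suppose that $\mathrm{tv}(P_{r\cdot u}^T,P_r^T)\ge\delta$ for every nonempty proper prefix $u$ of a code word. No such $u$ is then renewing for the accurate function $f$. Hence, with probability at least $1-\delta$, the code $X$ itself is among the accepted conjectures.

## 6 Conclusions

We have shown that a memoryless source without rare words, hidden behind an arbitrary prefix or suffix code, can be learned from one unsegmented stream in quasi-polynomial time. For prefix codes, the same holds for sources satisfying Condition 2 with polylogarithmic $k$ and $\tau$. The algorithm needs no word boundary, because it obtains the distribution after a boundary as a short linear combination of observed frequencies.

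We have not proved a polynomial bound or a matching lower bound. The proof does not cover arbitrarily rare words, or codes that are neither prefix nor suffix. Our criterion is statistical, so the result does not settle the question in [17] about Yokomori's criterion.
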